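# A Hereditary Graph Class in Which Maximum Independent Sets Are Easy and Any Two Weights Are Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a hereditary class of triangle-free graphs with the following properties. Membership can be tested in polynomial time, and a maximum stable set can be computed by a combinatorial polynomial time algorithm. Nevertheless, for every fixed rational $r>1$, the maximum weight stable set problem with weights $1$ and $r$ is NP-hard on the class. It is even NP-hard to select, among the maximum stable sets, one that contains as many vertices of a given set as possible. Thus, unless P = NP, optimizing all 0/1 objectives over a stable set polytope does not suffice for optimizing objectives with small integer coefficients.

## 1 Introduction

Let $G=(V,E)$ be a graph with $n$ vertices. A set $S\subseteq V$ is *stable*, or *independent*, if it spans no edge. We write $\alpha(G)$ for the largest size of a stable set and $\mathrm{STAB}(G)$ for the convex hull of the characteristic vectors of stable sets. For nonnegative weights $w$, the *weighted stable set problem* asks for an optimal vertex of

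$$
(1.1)\qquad \alpha(G,w)=\max\Big\{\sum_{v\in V}w_vy_v \;:\; y\in \mathrm{STAB}(G)\Big\}.
$$

A class of graphs is *hereditary* if it is closed under taking induced subgraphs. On such a class, finding stable sets of maximum cardinality is the same as solving (1.1) for all $w\in\{0,1\}^V$.

Eisenbrand, Funke, Garg and Könemann [8] gave a combinatorial algorithm for the cardinality problem in $t$-perfect graphs. They obtain $\alpha(G)$ from an approximation scheme for the odd cycle relaxation, and then use heredity to recover a stable set from the stability numbers of induced subgraphs. The ellipsoid method, which their algorithm replaces, also handles weights [12]. This raises a general question. Once the stability numbers of all induced subgraphs are available, can one solve the weighted problem, at least for small weights?

There are reasons to expect a positive answer. If the class is closed under adding nonadjacent twins, then a vertex of weight $k$ can be replaced by $k$ copies, so polynomially bounded integer weights cause no difficulty. Moreover, by theorems of Lovász [14] and Chvátal [6], if the clique relaxation of $\mathrm{STAB}(G)$ is exact for all 0/1 objectives, then it is exact for all objectives.

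**1.1 Main results.** We show that the answer is negative unless P = NP, and that this happens as soon as two different positive weights are allowed.

THEOREM 1.1. *There is a hereditary class $\mathcal C$ of triangle-free graphs with the following properties.*

*(a) Given a graph $G$, one can decide in polynomial time whether $G\in\mathcal C$ and, if so, compute a maximum stable set of $G$.*

*(b) For every fixed rational $r>1$, computing $\alpha(G,w)$ for $G\in\mathcal C$ and $w\in\{1,r\}^V$ is NP-hard.*

*(c) Given $G\in\mathcal C$ and $D\subseteq V$, it is NP-hard to maximize $|S\cap D|$ over the maximum stable sets $S$ of $G$.*

The class does not depend on $r$, and the algorithm needs no representation of the graph. Assuming P ≠ NP, the problem on $\mathcal C$ with weights from a fixed nonempty set $A$ of positive rationals is therefore polynomial if and only if $|A|=1$. The same holds for vertex covers in $\mathcal C$ and for cliques in the complements of graphs in $\mathcal C$. The case $r=2$ also rules out a fully polynomial approximation scheme for the weighted problem.

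The hard graphs consist of parallel wires that run through a sequence of complete bipartite separators. A stable set uses only one side of each separator, and thereby chooses a binary string. Each wire has a branch through either side, and the unused branch leaves a pendant vertex on the wire. Under unit weights, this pendant vertex cuts the wire. One can avoid the cut by deleting a branch, but then the wire works for only one value of that bit. So in an induced subgraph a wire can only test for fixed substrings, which permits dynamic programming. An arbitrarily small extra weight on the neighbor of the pendant vertex restores the wire for both values. It can then compare two distant bits, which is enough to encode a maximum cut problem.

**1.2 Related work.** Algorithms for the cardinality problem on a hereditary class have often been extended to weights afterwards. Fork-free graphs are an example [3, 16]. We are not aware of an earlier hereditary class on which the cardinality problem is polynomial and the weighted problem is strongly NP-hard. Differences between weighted and unweighted versions are known for other problems, such as independent domination [15] and square-free 2-matchings in bipartite graphs. For the latter, the cardinality problem is polynomial [13], while Király showed that the weighted problem is NP-hard, see [9]. Neither problem is defined by pairwise conflicts alone.

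The usual reductions for sparse graphs replace edges by long induced paths, following Poljak [17]. They do not separate the two problems, since such paths work equally well without weights. Bonnet and Chang [5] recently showed that the stable set problem can be NP-hard even when a fixed grid is excluded as an induced minor; see also [7]. This is the closest earlier work on the hardness side, although there the cardinality problem is itself hard. We claim no novelty for the general device of leading paths through dense separators. Our contribution is a junction that works only with weights, together with an algorithm for all induced subgraphs. The bound on the number of states of that algorithm uses the longest-suffix idea of Aho and Corasick [1].

## 2 Graphs with a layout

A *layout* of $G$ is an ordered partition

$$
V=F_0\cup K_1\cup F_1\cup\dots\cup K_m\cup F_m ,\qquad m\ge 0,
$$

together with a partition of each *column* $K_t$ into two *sides* $K_t^0$ and $K_t^1$, subject to the four conditions below. Any of these sets may be empty, and we put $K_0=K_{m+1}=\emptyset$. For $0\le t\le m$ and $b,b'\in\{0,1\}$, we call

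$$
B_t(b,b')=G[K_t^b\cup F_t\cup K_{t+1}^{b'}]
$$

a *slab*. A *crossing* of $F_t$ is a path from $K_t$ to $K_{t+1}$ whose interior lies in $F_t$.

* **(L1)** Every edge lies inside one of the $2m+1$ parts or joins two consecutive parts.
* **(L2)** The sides $K_t^0$ and $K_t^1$ are stable, and all edges between them are present. Each vertex of $K_t$ has at most three neighbors outside $K_t$.
* **(L3)** Every slab $B_t(b,b')$ is a forest. Each of its components has at most one vertex in $K_t$ and at most one in $K_{t+1}$.
* **(L4)** If two crossings of $F_t$ start in different sides of $K_t$ and end at the same vertex, then they begin with $u^0,a^0,p$ and $u^1,a^1,p$, where $p\in F_t$ and both $a^0$ and $a^1$ have degree two in $G$.

We let $\mathcal C$ be the class of triangle-free graphs that have a layout.

LEMMA 2.1. *The class $\mathcal C$ is hereditary. A graph belongs to $\mathcal C$ if and only if all its components do.*

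*Proof.* Intersect the parts of a layout with the vertex set of an induced subgraph. Conditions (L1)–(L3) are inherited. If both crossings in (L4) survive, then so do both neighbors of $a^0$ and of $a^1$, so (L4) is inherited as well. Layouts of disjoint graphs can be concatenated by uniting the last part of one with the first part of the next. ∎

We will use the following observation twice.

LEMMA 2.2. *Let $A$ and $B$ be forests with $V(A)\cap V(B)=K$, and suppose that each component of $A$ and of $B$ has at most one vertex in $K$. Then each component of $A\cup B$ is a tree with at most one vertex in $K$. It consists of at most one component of $A$ and at most one component of $B$.*

*Proof.* A component of either forest meets at most one component of the other, and does so in a single vertex. ∎

To find a layout, we first bring it into a form that can be searched for. Put $R_t=F_t\cup K_{t+1}\cup\dots\cup F_m$. A layout is *normal* if $m\geq 1$, both sides of each of $K_1,\dots,K_m$ are nonempty, $F_m=\emptyset$, and $R_t$ is the vertex set of a component of $G-K_t$ for $1\le t<m$.

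LEMMA 2.3. *A connected graph with a layout is a tree or has a normal layout.*

*Proof.* Suppose that $K_t$ has an empty side, where $1\le t\le m$. Replace $F_{t-1},K_t,F_t$ by their union. This preserves (L1) and (L2). Each new slab is the union of two old slabs that meet in $K_t$, so (L3) follows from Lemma 2.2.

For (L4), take two crossings of the new part that start in different sides and end at the same vertex $v$. By (L1) and Lemma 2.2, each has exactly one vertex in $K_t$. Both of these vertices lie in the component of $v$ in the second old slab, so they coincide. We can therefore apply (L4) to the initial segments, which are crossings of $F_{t-1}$.

Repeat this operation until no column has an empty side. If no column remains, then $G$ is a tree by (L3).

Otherwise, for each $t\ge1$, move every component $Q$ of $G[F_t]$ that has no neighbor in $K_{t+1}$ to $F_{t-1}$. This preserves (L1) and (L2). By (L3), $Q$ is a tree joined to each side of $K_t$ by at most one edge. So it enters its new slabs as a pendant or isolated tree, and (L3) is preserved. The move creates and destroys no crossing, so (L4) is preserved too. As $G$ is connected, $Q$ has a neighbor in $K_t$ and is not moved again.

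Now $F_m=\emptyset$, and every component of $G[F_t]$ has a neighbor in $K_{t+1}$. Every column is connected by (L2). Since $G$ is connected, consecutive columns are joined by a crossing. Hence $R_t$ is connected for $1\le t<m$, and by (L1) it is a component of $G-K_t$. ∎

PROPOSITION 2.1. *One can decide in polynomial time whether $G\in\mathcal C$ and, if so, find a normal layout of each component that is not a tree.*

*Proof.* We test for triangles first. Trees belong to $\mathcal C$, so by Lemma 2.1 we may assume that $G$ is connected and not a tree.

A *position* is a triple $(K^0,K^1,R)$ in which $K^0,K^1$ are nonempty sets satisfying (L2), and $R$ is empty or a component of $G-K$, where $K=K^0\cup K^1$. Each side arises from the neighborhood of a vertex by deleting at most three vertices. So there are $O(n^9)$ positions, and they can be listed in polynomial time. We add the *initial position* $(\emptyset,\emptyset,V)$.

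Draw an arc from $(K^0,K^1,R)$ to a noninitial position $(\bar K^0,\bar K^1,\bar R)$ if

* $\bar K\cup\bar R\subseteq R$,
* no edge joins $K$ and $\bar K$, and
* (L3) and (L4) hold for the three consecutive parts $K$, $R\setminus(\bar K\cup\bar R)$ and $\bar K$.

These conditions can be tested in polynomial time. For (L4), note that under (L3) a crossing is determined by its last vertex and the side in which it starts.

A normal layout yields a directed path from the initial position to a position with $R=\emptyset$. Conversely, let $(K_t^0,K_t^1,R_t)$, $t=0,\dots,m$, be such a path. Put $F_t=R_t\setminus(K_{t+1}\cup R_{t+1})$ for $t<m$ and $F_m=\emptyset$. This gives an ordered partition satisfying (L2)–(L4). Every edge leaving $R_t$ ends in $K_t$, and consecutive columns are nonadjacent, which gives (L1). A graph search therefore finds a normal layout if there is one, and Lemma 2.3 completes the proof. ∎

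## 3 Computing a maximum stable set

In this section $G$ is a connected graph with a normal layout. For $1\le t\le m$ and a string $\beta\in\{0,1\}^t$, let

$$
G(\beta)=G\big[F_0\cup K_1^{\beta_1}\cup F_1\cup\dots\cup F_{t-1}\cup K_t^{\beta_t}\big].
$$

By Lemma 2.2 and induction, $G(\beta)$ is a forest, and each of its components has at most one vertex in $K_t$. A stable set misses a side of every column, so

$$
(3.2)\qquad \alpha(G)=\max_{\beta\in\{0,1\}^m}\alpha(G(\beta)).
$$

We will evaluate (3.2) from left to right. Call a vertex $v$ *essential* in a graph $H$ if $\alpha(H-v)=\alpha(H)-1$. The *state* of $\beta\in\{0,1\}^t$ is

$$
X(\beta)=\{v\in K_t^{\beta_t}: v \text{ is essential in } G(\beta)\}.
$$

It contains all the information about $\beta$ that is relevant for the remaining columns.

LEMMA 3.1. *For $\beta\in\{0,1\}^t$ and $\gamma\in\{0,1\}^{m-t}$, the difference $\alpha(G(\beta\gamma))-\alpha(G(\beta))$ depends only on $X(\beta)$ and $\gamma$.*

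*Proof.* The vertices of $K_t^{\beta_t}$ lie in different components of $G(\beta)$. Deleting a set $Z$ of them therefore lowers the stability number by $|Z\cap X(\beta)|$. By (L1), the difference in question equals

$$
\max_Y\big(|Y|-|N(Y)\cap X(\beta)|\big).
$$

Here $N(Y)$ is the set of neighbors of $Y$, and $Y$ ranges over the stable sets of $G(\beta\gamma)$ contained in $R_t$. This family of sets depends only on $\gamma$. ∎

A priori there are exponentially many states. To bound their number, we examine how a state arises from the previous one.

LEMMA 3.2. *Let $\beta\in\{0,1\}^t$ with $t\ge2$, and let $\beta^-$ be $\beta$ without its last bit. Let $v\in K_t^{\beta_t}$, and let $T$ be the component of $B_{t-1}(\beta_{t-1},\beta_t)$ that contains $v$. Put $T^*=T-u$ if $T$ contains a vertex $u\in K_{t-1}\setminus X(\beta^-)$, and $T^*=T$ otherwise. Then $v\in X(\beta)$ if and only if $v$ is essential in $T^*$.*

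*Proof.* If $T$ misses $K_{t-1}$, then it is a component of $G(\beta)$ and there is nothing to prove. Otherwise let $u$ be its vertex in $K_{t-1}$, and let $A$ be the component of $u$ in $G(\beta^-)$. The component of $v$ in $G(\beta)$ is $A\cup T$.

Write $\alpha_u$ for the largest size of a stable set containing $u$. For $H\in\{T,T-v\}$ we have

$$
\alpha(A\cup H)=\max\{\alpha(A-u)+\alpha(H-u),\ \alpha_u(A)+\alpha_u(H)-1\}.
$$

If $u$ is essential in $A$, then $\alpha_u(A)=\alpha(A-u)+1$, and the maximum is $\alpha(A-u)+\alpha(H)$. If not, then $\alpha_u(A)\le\alpha(A-u)$. Since $\alpha_u(H)-1\le\alpha(H-u)$, the maximum is then $\alpha(A-u)+\alpha(H-u)$. Comparing $H=T$ with $H=T-v$ gives the lemma. ∎

Let $u\in K_{t-1}^b$ and $v\in K_t^{b'}$. We say that $u$ *influences* $v$ if they lie in the same component $T$ of $B_{t-1}(b,b')$ and $v$ is essential in exactly one of $T$ and $T-u$. The next lemma contains the step that fails for unequal weights.

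LEMMA 3.3. *Every column vertex is influenced by at most one vertex.*

*Proof.* Suppose that two vertices $u^0,u^1\in K_{t-1}$ influence $v\in K_t$. By (L3) they lie in different sides, and each is joined to $v$ by a crossing. By (L4), the crossings begin with $u^0,a^0,p$ and $u^1,a^1,p$.

Let $T$ be the slab component containing $u^0$ and $v$. It contains $a^1$ but not $u^1$, so $a^1$ is a leaf of $T$ with neighbor $p$. A leaf of a graph always belongs to some maximum stable set. With $T'=T-\{a^1,p\}$, we obtain

$$
\alpha(T-Z)=1+\alpha(T'-Z)\qquad\text{for all } Z\subseteq\{u^0,v\}.
$$

The vertices $u^0$ and $v$ lie in different components of $T'$. Deleting $u^0$ therefore has no effect on whether $v$ is essential, a contradiction. ∎

LEMMA 3.4. *The strings in $\{0,1\}^t$ have at most $2t|K_t|$ different states.*

*Proof.* Write $\pi(v)$ for the vertex that influences $v$, if there is one. For $\beta\in\{0,1\}^t$ and $v\in K_t^{\beta_t}$, let $\ell(\beta,v)$ be the largest $\ell\in\{0,\dots,t-1\}$ such that $\pi^i(v)$ exists and lies in $K_{t-i}^{\beta_{t-i}}$ for $i=0,\dots,\ell$.

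Let $\ell=\ell(\beta,v)$. We claim that if $\beta'\in\{0,1\}^t$ agrees with $\beta$ in the last $\min\{t,\ell+2\}$ bits, then $v\in X(\beta)$ if and only if $v\in X(\beta')$.

We use induction on $t$. If $t\le\ell+2$, the strings are equal. Otherwise they share their last two bits, so Lemma 3.2 uses the same tree $T$ for both. If $\ell=0$, no vertex of $T$ influences $v$, and the claim follows from that lemma. If $\ell\ge1$, the vertex of $T$ in $K_{t-1}$ is $u=\pi(v)$, and $\ell(\beta^-,u)=\ell-1$. By induction, $u$ belongs to both or to neither of $X(\beta^-)$ and $X(\beta'^-)$. Lemma 3.2 again gives the claim.

Now choose for each $\beta$ a vertex $v\in K_t^{\beta_t}$ maximizing $\ell=\ell(\beta,v)$, and record the triple $(v,\ell,\beta_{t-\ell-1})$, where $\beta_0=0$. The sides containing $v,\pi(v),\dots,\pi^\ell(v)$ determine the last $\ell+1$ bits of $\beta$. So two strings with the same triple agree in the last $\min\{t,\ell+2\}$ bits. By the maximality of $\ell$, the claim applies to every vertex of $K_t^{\beta_t}$, and the two strings have the same state. There are at most $|K_t|\cdot t\cdot 2$ triples. ∎

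The algorithm maintains lists $L_t\subseteq\{0,1\}^t$, beginning with $L_1=\{0,1\}$. To obtain $L_{t+1}$, it extends every string of $L_t$ by $0$ and by $1$. Among the extensions $\beta$ with a given state, it keeps one for which $\alpha(G(\beta))$ is largest. By Lemma 3.1 and induction, each $L_t$ contains a prefix of a string attaining the maximum in (3.2). The algorithm returns a maximum stable set of the best forest $G(\beta)$ with $\beta\in L_m$.

By Lemma 3.4, the lists contain $O(n^2)$ strings in total. For each extension, we construct $G(\beta)$ and solve $O(n)$ stable set problems on forests, which takes $O(n^2)$ time. Together with Proposition 2.1, applied to each component, this proves part (a) of Theorem 1.1.

THEOREM 3.1. *Given a connected graph with a normal layout, a maximum stable set can be computed in time $O(n^4)$. For any $G\in\mathcal C$, given without a layout, it can be computed in polynomial time.*

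## 4 Encoding a maximum cut with two weights

We reduce from the problem of computing the size $\mathrm{mc}(H)$ of a maximum cut in a simple graph $H$, which is NP-hard [10]. Let $H$ have vertex set $\{1,\dots,N\}$ and $M\ge1$ edges. Put $m=2N$ and $k=2M$.

A *wire* has vertices $p_i$ and $d_i^b,e_i^b,c_i^b,a_i^b$ for $1\le i\le m$ and $b\in\{0,1\}$. Its edges are those of the paths

$$
p_{i-1},\ d_i^b,\ e_i^b,\ c_i^b,\ a_i^b,\ p_i ,
$$

where the first vertex is omitted for $i=1$. Take $k$ disjoint wires, and let $K_i^b$ consist of the $k$ copies of $c_i^b$. The graph $U$ is obtained by adding all edges between $K_i^0$ and $K_i^1$, for each $i$. It has $9km$ vertices.

LEMMA 4.1. *The graph $U$ belongs to $\mathcal C$.*

*Proof.* For $0\le i\le m$, let $F_i$ consist of all copies of $a_i^b,p_i,d_{i+1}^b,e_{i+1}^b$ that exist. Conditions (L1) and (L2) are immediate. A slab has no edge between different wires. On one wire it is a subgraph of a subdivided star with center $p_i$, with at most one vertex in each column. This gives (L3). Two crossings as in (L4) lie on the same wire and begin with $c_i^0,a_i^0,p_i$ and $c_i^1,a_i^1,p_i$, as required.

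The wires are bipartite, so a triangle would contain an edge of a column. The ends of such an edge have no common neighbor. ∎

The structure of $H$ enters only through a set $D$ of *marked* vertices. Assign one wire to each pair consisting of an edge $\{x,y\}$ of $H$, with $x<y$, and a bit $g$. With $s=2x$ and $t=2y$, mark on this wire the vertices

$$
(4.3)\qquad e_s^g,\ p_s,\ p_{s+1},\ \dots,\ p_{t-1},\ c_t^g .
$$

Fix $\beta\in\{0,1\}^m$. Call the vertices $d_i^b,e_i^b,c_i^b,a_i^b$ *active* if $b=\beta_i$ and *inactive* otherwise. Let $W(\beta)$ be the wire under consideration without its inactive column vertices.

LEMMA 4.2. *Let $0\le\delta\le1$. Put $\mu=y-x+2$ if $\beta_s\ne g$ and $\beta_t=g$, and $\mu=y-x+1$ otherwise. Then the maximum of $|S|+\delta|S\cap D|$ over the stable sets $S$ of $W(\beta)$ is $4m+\delta\mu$. It is attained by a stable set of size $4m$.*

*Proof.* The graph $W(\beta)$ has a perfect matching with four edges for each $i$. These are the two edges $d_i^be_i^b$, the edge between the active $c_i$ and $a_i$, and the edge between $p_i$ and the inactive $a_i$. So $|S|=4m-q$, where $q$ is the number of matching edges that $S$ misses.

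Call the following pairs of marked vertices *links*:

* $\{e_s^g,p_s\}$, if $\beta_s=g$;
* $\{p_{i-1},p_i\}$, for $s<i<t$;
* $\{p_{t-1},c_t^g\}$, if $\beta_t=g$.

The links form a path along the sequence (4.3), except that $e_s^g$ is isolated if $\beta_s\neq g$, and $c_t^g$ is absent from $W(\beta)$ if $\beta_t\ne g$. With $h=y-x$, there are $2h$ marked vertices $p_i$. The largest size of a set of marked vertices of $W(\beta)$ containing no link is therefore as follows.

| | $\beta_t=g$ | $\beta_t\ne g$ |
|---|---|---|
| $\beta_s=g$ | $h+1$ | $h+1$ |
| $\beta_s\ne g$ | $h+2$ | $h+1$ |

In every case this number is $\mu$.

If $S$ contains a link of the first kind, it misses the active edge $c_sa_s$. If it contains a link $\{p_{i-1},p_i\}$, it misses one of the active edges $d_ie_i$ and $c_ia_i$. If it contains a link of the third kind, it misses the active edge $d_te_t$. These matching edges are different for different links, so $S$ contains at most $q$ links. Deleting one vertex from each of them shows that $|S\cap D|\le\mu+q$. Hence

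$$
|S|+\delta|S\cap D|\le 4m-q+\delta(\mu+q)\le 4m+\delta\mu .
$$

Conversely, let $Z$ be a set of $\mu$ marked vertices of $W(\beta)$ containing no link. For each $i$ choose

* $p_i$ if $p_i\in Z$, and the inactive $a_i$ otherwise;
* the inactive $e_i$;
* the active $d_i$ and $c_i$ if $Z$ contains $p_i$ or the active $c_i$, and the active $e_i$ and $a_i$ otherwise.

The only possible edge among the chosen vertices joins $p_{i-1}$ to the active $d_i$. If both were chosen, then $Z$ would contain a link of the second or third kind. So we have a stable set of size $4m$.

This set contains $Z$. That is clear except for an active $e_s^g\in Z$, and in this case $p_s\notin Z$, so $e_s^g$ is chosen. The upper bound is therefore attained. ∎

LEMMA 4.3. *Let $C=\sum_{\{x,y\}\in E(H)}(2|x-y|+2)$ and $0\le\delta\le1$. Then*

$$
(4.4)\qquad \max_{S\text{ stable in }U}\big(|S|+\delta|S\cap D|\big)=4km+\delta\,\big(C+\mathrm{mc}(H)\big),
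$$

*and the maximum is attained by a stable set of size $4km$.*

*Proof.* For every stable set of $U$ there is a string $\beta$ such that the set contains no inactive column vertex. Once $\beta$ is fixed and these vertices are deleted, no edges between different wires remain, and Lemma 4.2 applies to each wire separately. The values of $\mu$ for the two wires of an edge $\{x,y\}$ add up to $2|x-y|+3$ if $\beta_{2x}\ne\beta_{2y}$, and to $2|x-y|+2$ otherwise. Maximizing over $\beta$ gives (4.4). ∎

We can now prove parts (b) and (c) of Theorem 1.1.

THEOREM 4.1. *On the class $\mathcal C$, the weighted stable set problem with weights in $\{1,r\}$ is NP-hard for every fixed rational $r>1$. So is the problem of maximizing the number of marked vertices in a maximum stable set.*

*Proof.* Lemma 4.3 with $\delta=0$ gives $\alpha(U)=4km$. With $\delta=1$, it then shows that the largest number of marked vertices in a maximum stable set is $C+\mathrm{mc}(H)$. This proves the second statement.

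Let $w_r$ be $r$ on $D$ and $1$ elsewhere. If $1<r\le2$, then (4.4) with $\delta=r-1$ recovers $\mathrm{mc}(H)$ from $\alpha(U,w_r)$.

Now let $r>2$. Join each $z\in D$ to a new vertex $z'$ of weight $r$, and attach two new leaves of weight $1$ to $z'$. Keep the weights $w_r$ on $U$, and call the result $(U',w')$. Place the three new vertices in $F_i$ if $z\in F_i\cup K_i$. No vertex $a_i^b$ is marked, and every column vertex has at most three neighbors outside its column. Hence (L1)–(L4) still hold, and $U'\in\mathcal C$.

The vertex $z$ and its three new vertices contribute, at best, $r+2$ to a stable set containing $z$, and $r$ to a stable set avoiding $z$. Both values are attainable whatever else is chosen. Thus

$$
\alpha(U',w')=r|D|+\alpha(U,w_2),
$$

which again determines $\mathrm{mc}(H)$. ∎

## Final remarks

The class $\mathcal C$ can be recognized efficiently, but a class as in Theorem 1.1 cannot be described by finitely many forbidden induced subgraphs unless NP has quasi-polynomial time algorithms. If no forbidden graph is a disjoint union of paths and subdivided claws, then the cardinality problem is NP-hard [2]. Otherwise, the weighted problem can be solved in quasi-polynomial time [11].

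Although the weighted problem on $\mathcal C$ has no fully polynomial approximation scheme unless P = NP, Baker's shifting technique [4] gives a polynomial one. Given a normal layout and an integer $q\geq 2$, delete all columns whose indices lie in one residue class modulo $q$. Each remaining component meets at most $q-1$ columns, so it can be solved by inspecting $2^{q-1}$ forests. For some residue class, the loss is at most a fraction $1/q$ of the optimum. We do not know whether the weighted problem can be APX-hard on a hereditary class with a polynomial cardinality problem.

Finally, our algorithm does not use the odd cycle relaxation. The algorithm of [8] is correct whenever that relaxation is exact for all 0/1 objectives. By a theorem of Sewell and Trotter [18], this holds for all graphs that contain no subdivision of $K_4$ in which every edge becomes a path of odd length. We leave open whether exactness for 0/1 objectives can coexist with NP-hardness for weights $1$ and $2$.
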